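# Matching Upper and Lower Bounds for Semi-Decentralized Federated Learning over Time-Varying Directed D2D Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In semi-decentralized federated learning, device-to-device (D2D) links compensate for a shortage of device-to-server (D2S) transmissions. We determine how far this compensation can go when the D2D clusters are time-varying directed graphs and the losses are smooth and strongly convex. Parasnis et al. proved an $O(1/t)$ rate for this architecture, with a coefficient that grows with data heterogeneity and does not vanish as clients are added. With the same per-round numbers of gradient evaluations and transmitted vectors, we make the effects of initialization and heterogeneity decay at an accelerated exponential rate. The remaining error is that of centralized training plus an explicit network term. We then show that no randomized protocol can improve this remaining error by more than an absolute constant, even with messages of unlimited size. The exponential rate is also optimal, except for a logarithmic factor in one well-conditioned regime.

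## 1 Introduction

Federated learning (FL) [1] trains a shared model on data that stay with the clients. Uplinks to the server are often its scarcest resource. Semi-decentralized FL [2, 3] lets nearby clients combine their updates first, so that one uplink can speak for many devices.

Parasnis, Hosseinalipour, Chu, Chiang and Brinton [4] analyzed this architecture for directed clusters that change in every round. Let $n$ clients each evaluate $T$ stochastic gradients per round with variance $\varrho^2$. Let the losses be $\mu$-strongly convex and $\beta$-smooth, and put $\kappa=\beta/\mu$. Their main result [4, Theorem 4.5] bounds the mean squared distance to the optimum after $t$ rounds by a quantity of order

$$
\Big(\frac{t_1}{t+t_1}\Big)^2\|x^{(0)}-x^*\|^2+\frac{\beta\Gamma/T+(T+\phi_{\max})(\varrho^2/T+\delta^2)}{\mu^2(t+t_1)}. \tag{1}
$$

Here $\Gamma$ and $\delta$ measure heterogeneity, $\phi_{\max}$ bounds a connectivity factor, and $t_1\asymp(T+\phi_{\max})\kappa^2$.

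A centralized learner with the same number of gradients would have noise error of order $\varrho^2/(\mu^2nTt)$. It is therefore natural to ask which parts of (1) are caused by the network and which by the algorithm. We answer this by characterizing the best worst-case error in terms of the uplink budget, the number of clusters, and the out-degrees.

### 1.1 Summary of Contributions

Suppose there are $c$ clusters, out-degrees of at least $d$, and $m$ uplinks per round. Our results involve a *collection time* $\tau$ and a *contraction time* $K$:

$$
\tau\asymp 1+\frac cm+\min\Big\{\frac{n}{md},\sqrt{\frac nm}\Big\},\qquad K=\tau+\sqrt{\kappa\Big(1+\frac\tau m\Big)}. \tag{2}
$$

1. ***A Faster Rate on Every Network Sequence:*** We obtain error $O\big(\frac\Delta\mu e^{-t/(CK)}+V(t)\big)$, where $\Delta=f(x^{(0)})-f(x^*)+\Gamma$ and
$$
V(t):=\frac{\varrho^2}{\mu^2T}\left[\frac1{nt}+\frac{c\sqrt\kappa}{nmt^2}+\frac{\kappa}{mt^2(d\sqrt\kappa+t)}\right] \tag{3}
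$$
(Theorem 4.4). No condition is placed on in-degrees, regularity or spectra. Corollary 4.5 improves (1) under the exact hypotheses of [4].

2. ***A Lower Bound for All Protocols:*** The whole of (3) is unavoidable (Theorem 5.2). Reaching the centralized noise level thus takes order $\tau\sqrt\kappa$ rounds, which can be polynomially longer than $K$.

3. ***Aggregation over Sparse Dynamic Clusters:*** Using one broadcast vector per client per round, we reduce $n$ vectors to $O(c+n/s)$ partial sums in $s$ rounds (Lemma 4.1). As far as $\tau$ is concerned, strong connectivity alone is therefore worth an out-degree of $\sqrt{n/m}$.

These guarantees concern a new algorithm. Compared with that of [4], it keeps extra state at the clients and uses more topology signaling. We have not optimized its constants.

***Notation:*** Write $[n]=\{1,\dots,n\}$, and let $\|\cdot\|$ be the Euclidean norm. The letter $C$ denotes absolute constants that may differ between occurrences. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only such constants.

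### 1.2 Related Work

***Semi-decentralized FL:*** The journal version [5] of [4] adds motion planning to make clusters denser. Semi-decentralized gradient tracking [6] removes heterogeneity constants and converges linearly with exact gradients. It requires doubly stochastic weights, and its bounds depend on spectral gaps and on the smallest sampling fraction. The analysis of [7] also assumes doubly stochastic mixing. We know of no earlier matching bounds for the directed, uplink-limited model considered here.

***Acceleration and Variance Reduction:*** Our outer iteration is adapted from ADIANA [8], which builds on Katyusha [9] and its loopless form [10]. For exact gradients and independent compressors with variance parameter $\omega$, [11] proves the contraction time $\omega+(1+\omega/\sqrt n)\sqrt\kappa$ and a nearly matching bound for linear-span methods. Our $K$ is the counterpart of this expression. In our setting the weights are correlated and the control variates are noisy. We also borrow mixed importance sampling [12] and geometrically growing batches [13].

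***Lower Bounds:*** The closest precedent for the network terms in (3) is the mixed computation and communication term of Shadowheart SGD [14], which treats nonconvex homogeneous problems on a star. Intermittent communication is treated in [15]. Our hard instances combine several known devices:

- Nesterov's chain [16], split between machines [17];
- parallel chains and flattened links [18, 19];
- soft projection [20];
- randomly masked gradients [21].

What we add is the directed network and the count of how many gradient evaluations can reach an adaptively selecting server.

***Dynamic Networks:*** That connectivity forces a broadcast to gain a node in every round is a basic observation of [22]. Aggregation in dynamic graphs is studied under different communication rules in [23, 24]. Our procedure combines the observation of [22] with fragment merging in the style of distributed spanning-tree algorithms.

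## 2 Semi-Decentralized FL Setup

### 2.1 System Model and Learning Objectives

Client $j\in[n]$ holds a loss $f_j:\mathbb R^p\to\mathbb R$. A parameter server (PS) seeks the minimizer $x^*$ of $f=\frac1n\sum_jf_j$, starting from $x^{(0)}$. As in [4], let

$$
\Gamma=f(x^*)-\frac1n\sum_j\min f_j,\qquad \delta=\beta\max_j\|x^*-\arg\min f_j\|.
$$

The *initial gap* is $\Delta=f(x^{(0)})-\frac1n\sum_j\min f_j$.

### 2.2 D2D and D2S Network Models

The D2D network in round $r$ is a digraph $G(r)$ made up of $c$ strongly connected clusters with no links between them. Both links and cluster memberships may change in every round. The sequence is fixed in advance but is not known in advance.

Cluster $\ell$ has $n_\ell(r)$ clients and minimum out-degree $d_\ell(r)\ge1$, with self-loops counted. For an integer $1\le d\le n/c$, let $\mathcal G(n,c,d)$ be the class of sequences satisfying

$$
D(r):=\sum_{\ell=1}^c\frac{n_\ell(r)}{d_\ell(r)}\le\frac nd\qquad\text{for all }r.
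$$

This class contains every sequence whose out-degrees are all at least $d$.

A round has four steps:

1. The PS broadcasts a message.
2. Each client makes up to $T$ stochastic gradient calls.
3. Each client broadcasts a message to its out-neighbors.
4. The PS selects at most $m\le n$ clients, each of which uploads a message.

In our algorithm every message is a single vector in $\mathbb R^p$. In [4], access points collect the in-neighbor lists after step 3. We let them forward these lists to the PS, which returns instructions and scalar weights. This signaling depends only on the graphs and on random draws, never on the data.

Finally, define

$$
N(s):=c+\frac n{d+s},\qquad \tau:=\min\{s\in\mathbb N: ms\ge N(s)\}.
$$

Solving the inequality gives the estimate for $\tau$ in (2), and $K$ is defined as in (2). In this notation,

$$
V(t)=\frac{\varrho^2}{\mu^2nTt}\Big(1+\frac{N(s)}{ms}\Big)\quad\text{at } s=t/\sqrt\kappa. \tag{4}
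$$

## 3 Proposed Method for Connectivity-Aware Learning

The method rests on a routine $\mathrm{Agg}(s)$, $s\in\mathbb N$. Given a vector $v_j$ at each client, it delivers an estimate of their average to the PS within $2s$ rounds.

### 3.1 Intra-Cluster Aggregations

The D2D stage produces combinations $\sum_jA_{ij}v_j$ for a column-stochastic matrix $A$, each known to some client. It also specifies a distribution $\pi^0$ on the rows of $A$.

**Relaying ($s\le d$).** In each of $s$ rounds, every client $j$ broadcasts $v_j$. We use that round's equal-neighbor matrix from [4]: $A_{ij}=1/d_j^+$ if $j\to i$ is a link, where $d_j^+$ is the out-degree of $j$. For $i$ in cluster $\ell$, set $\pi^0_i=1/(d_\ell(r)D(r))$.

**Merging ($s>d$).** We maintain a partition of $[n]$ into *bundles*. Each bundle $P$ has a nonempty set of *holders*, who store $\sum_{j\in P}v_j$. Holder sets are disjoint. Initially each client holds its own singleton. The following is repeated for $s$ rounds, with ties broken deterministically.

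1. Every holder broadcasts its sum.
2. A bundle is *open* if some link leaves its holder set. Each open bundle chooses the head of one such link as its *target*.
3. The clients $i$ are scanned in order. Consider the bundles that target $i$, together with the bundle $i$ held at the start of the round, if any. If at least two of them have not yet merged in this round, all those not yet merged are merged. They release their holders, and $i$ becomes the sole holder of their union.
4. Every open bundle that did not merge adds its target to its holders.

The rows of $A$ are the indicator vectors of the final bundles, and $\pi^0$ is uniform. The sums are then kept in place for $s$ further rounds.

### 3.2 Global Aggregation at the PS

In each relaying round, or each of the $s$ rounds after merging, the PS draws $m$ rows independently from

$$
\pi_i=\frac12\Big(\pi_i^0+\frac1n\sum_jA_{ij}\Big).
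$$

For each draw it requests the corresponding combination and divides it by $n\pi_i$. It then averages over all $ms$ draws. The result is

$$
\frac1n\sum_jw_jv_j,\qquad w_j=\frac1{ms}\sum_{\text{draws }i}\frac{A_{ij}}{\pi_i}.
$$

### 3.3 Model Updates

For a horizon of $t$ rounds, set

$$
a=\frac1{4\sqrt\kappa},\qquad b=\max\Big\{a,\frac1{4\sqrt{m\tau}}\Big\},\qquad \gamma=b+\frac a2,\qquad\lambda=2\beta a,
$$

$$
s_{\min}=\frac{256K}{\sqrt\kappa},\quad I=\Big\lfloor\frac t{24s_{\min}}\Big\rfloor,\quad \bar s=\frac t{2400\sqrt\kappa},\quad s_k=\max\{s_{\min},\bar s e^{-a(I-1-k)/24}\}.
$$

Let $g_{j,k}(x)$ denote the average of $\lceil s_k\rceil T$ fresh stochastic gradients of $f_j$ at $x$. Computing it takes $\lceil s_k\rceil$ rounds.

> **Algorithm 1: Accelerated Connectivity-Aware Learning**
>
> Set $y_0=z_0=\tilde x_0=x^{(0)}$. Client $j$ stores $h_j=0$, and the PS stores $\bar h=0$.
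>
> Draw independent Bernoulli$(\gamma)$ variables $\chi_0,\dots,\chi_{I-1}$. Redraw the whole sequence until
> $$\sum_k\big[3\lceil s_k\rceil+\chi_k(\lceil s_k\rceil+960\tau)\big]\le t. \tag{5}$$
>
> For $k=0,\dots,I-1$:
>
> 1. Broadcast $x_k=az_k+b\tilde x_k+(1-a-b)y_k$.
> 2. Use $\mathrm{Agg}(\lceil s_k\rceil)$ to form $g_k=\bar h+\frac1n\sum_jw_j(g_{j,k}(x_k)-h_j)$.
> 3. Set $z_{k+1}=\dfrac{\lambda z_k+\mu x_k-g_k}{\lambda+\mu}$ and $y_{k+1}=x_k+a(z_{k+1}-z_k)$.
> 4. If $\chi_k=0$, set $\tilde x_{k+1}=\tilde x_k$. Otherwise broadcast $\tilde x_{k+1}=y_k$ and apply $\mathrm{Agg}(480\tau)$ to $v_j=g_{j,k}(y_k)-h_j$, obtaining weights $w_j'$. Client $j$ adds $w_j'v_j$ to $h_j$, and the PS adds $\frac1n\sum_jw_j'v_j$ to $\bar h$.
>
> Return $\hat x=z_I$.

The identity $\bar h=\frac1n\sum_jh_j$ holds throughout. By (5), the algorithm always finishes within $t$ rounds.

## 4 Convergence Analysis

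We first analyze the aggregation routine, then one iteration, and then the whole run. The proofs are in Appendix A.

### 4.1 Assumptions and Preliminaries

We use the three assumptions of [4].

**Assumption 1 (Strong Convexity).** Each $f_j$ is $\mu$-strongly convex.

**Assumption 2 (Smoothness).** Each $\nabla f_j$ is $\beta$-Lipschitz.

**Assumption 3 (Unbiasedness and Bounded Variance).** A call by client $j$ at $x$ returns a vector with mean $\nabla f_j(x)$ and mean squared error at most $\varrho^2$. Every call uses fresh independent randomness.

### 4.2 Results

**Lemma 4.1.** *The merging procedure is well defined. After $s$ rounds it leaves at most $\max\{4c,20n/s\}$ bundles.*

Thus $N(s)$ measures how many uplinks are needed to hear from the network after $s$ rounds of D2D communication. The next lemma makes this precise for both modes.

**Lemma 4.2.** *On any sequence in $\mathcal G(n,c,d)$, the weights of $\mathrm{Agg}(s)$ satisfy $\mathbb Ew_j=1$ and, for all fixed $v_1,\dots,v_n$,*

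$$
\mathbb E(w_j-1)^2\le\omega(s):=\frac{80N(s)}{ms},\qquad \mathbb E\Big\|\frac1n\sum_j(w_j-1)v_j\Big\|^2\le\frac2{ms}\cdot\frac1n\sum_j\|v_j\|^2. \tag{6}
$$

The first bound controls independent noise, and the second controls arbitrary vectors. To use each where it is sharp, we split the value of $h_j$ at the start of iteration $k$ as $\tilde h_{j,k}+\zeta_{j,k}$. The part $\tilde h_{j,k}$ starts at zero and follows step 4 with $\nabla f_j(y_k)$ in place of $g_{j,k}(y_k)$. With $F=f-f(x^*)$, define

$$
H_k=\frac1n\sum_j\|\tilde h_{j,k}-\nabla f_j(\tilde x_k)\|^2,\qquad Z_k=\frac{a(\lambda+\mu)}2\|z_k-x^*\|^2,
$$

$$
\Phi_k=F(y_k)+F(\tilde x_k)+Z_k+\frac{H_k}{4\beta}.
$$

**Proposition 4.3.** *If Algorithm 1 is run without redrawing the $\chi_k$, then*

$$
\mathbb E\Phi_{k+1}\le\Big(1-\frac a4\Big)\mathbb E\Phi_k+\frac{\nu(s_k)}{2\beta},\qquad \nu(s):=\frac{5(1+\omega(s))\varrho^2}{nTs}.
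$$

Summing this recursion along the schedule $s_k$ gives the main upper bound.

**Theorem 4.4.** *Under Assumptions 1–3, for every sequence in $\mathcal G(n,c,d)$, every $m\in[n]$ and every $t\ge1$, Algorithm 1 satisfies*

$$
\mathbb E\|\hat x-x^*\|^2\le C\,\frac\Delta\mu\exp\Big(-\frac t{CK}\Big)+C\,V(t).
$$

Heterogeneity enters only through the exponentially decaying term. The singular value bounds of [4] apply to dense clusters, with $d_\ell\ge n_\ell/2$. For these, $m=c$ uplinks give $\tau\le3$. For $t\ge\sqrt\kappa$ the bound then becomes

$$
O\Big(\frac\Delta\mu e^{-t/(C\sqrt\kappa)}+\frac{\varrho^2}{\mu^2nTt}\Big),
$$

which is the accelerated centralized rate.

For a direct comparison with (1), recall the connectivity factor of [4]:

$$
\phi(r)=\Big(\frac n{m(r)}-1\Big)\sum_\ell\frac{n_\ell(r)}n\big(\sigma_1^2(A_\ell(r))+\sigma_2^2(A_\ell(r))-1\big).
$$

Here $A_\ell(r)$ is the equal-neighbor matrix of cluster $\ell$, and $\sigma_1,\sigma_2$ are its two largest singular values. The method of [4] uses $m'(r)=\sum_\ell\lceil m(r)n_\ell(r)/n\rceil$ uplinks in round $r$.

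**Corollary 4.5.** *Suppose that Assumptions 1–3 hold and $\phi(r)\le\phi_{\max}$ for all $r$. Put $\tau_\phi=\lceil\phi_{\max}+2\rceil$ and $K_\phi=\tau_\phi+\sqrt{\kappa(1+\tau_\phi/c)}$. A relaying-only version of Algorithm 1, with at most $m'(r)$ uplinks in round $r$, satisfies*

$$
\mathbb E\|\hat x-x^*\|^2\lesssim\frac\Delta\mu e^{-t/(CK_\phi)}+\frac{\varrho^2}{\mu^2nTt}\Big(1+\frac{\tau_\phi\sqrt\kappa}t\Big).
$$

*For all $t\ge t_1$, this is at most an absolute constant times (1).*

For $t<t_1$, (1) is at least a quarter of the initial error. As $t\to\infty$, the corollary removes $\Gamma$, $\delta$ and $\phi_{\max}$ from the coefficient of $1/t$, and it reduces the order of the noise coefficient by at least $nT$.

## 5 Lower Bounds

We now consider arbitrary randomized protocols with the round structure of Section 2.2. Messages may have any size, randomness may be shared, and the network is known. Query points are unrestricted, and the PS may select clients using everything it has received.

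The hard network is time-invariant. Take $c$ clusters of sizes $\lfloor n/c\rfloor$ or $\lceil n/c\rceil$, each consisting of consecutive clients joined in order by a directed cycle. A cluster with fewer than $4d$ clients forms one *block*. Larger clusters are cut into consecutive blocks with sizes in $[2d,4d)$. Every client also links to the first $d$ clients of its block. This network belongs to $\mathcal G(n,c,d)$.

Let $\mathcal B_j(s)$ be the set of clients with a walk of length at most $s$ to $j$.

**Proposition 5.1.** *The set $\mathcal B_j(s)$ lies in a cyclic interval of the cluster of $j$ containing at most $10n/N(s)$ clients.*

*Proof.* A walk enters a block at its first client and leaves from its last. Beyond position $d$ it advances at most one position per step, so crossing a block takes at least $d$ steps. Hence $\mathcal B_j(s)$ lies in at most $2+s/d$ consecutive blocks. Their total size $B$ satisfies $B\le8(d+s)$ and $B\le2n/c$. Therefore $BN(s)\le10n$. ∎

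Define $\iota=\max\big\{1,\min\{\tau/\sqrt\kappa,\ \ln(em\tau/\kappa)\}\big\}$.

**Theorem 5.2.** *Let $c\ge2$, $\kappa\ge4$, $t\ge1$ and $\Delta>0$, and let $p$ be sufficiently large in terms of the other parameters. For every $t$-round protocol on the network above, there is an instance satisfying Assumptions 1–3, with initial gap at most $\Delta$, on which the output of the PS obeys*

$$
\mathbb E\|\hat x-x^*\|^2\gtrsim\frac\Delta\mu\exp\Big(-C\iota\Big(1+\frac tK\Big)\Big)+\min\Big\{\frac\Delta\mu,V(t)\Big\}.
$$

The proof is in Appendix B.

**Remark 1 (Tightness).** Returning $x^{(0)}$ has error at most $2\Delta/\mu$, so the noise terms of Theorems 4.4 and 5.2 match in every regime. The exponential terms match, up to constants in the prefactor and the exponent, whenever $\kappa\gtrsim\min\{\tau^2,m\tau\}$. This includes dense clusters with $m\ge c$. Otherwise the exponents differ by a factor $\iota\lesssim\log n$, which we do not close. A logarithm of this kind also appears in finite-sum optimization [25].

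**Remark 2 (The cost of noise).** By (4), the network multiplies the centralized noise error by $1+N(s)/(ms)$, where $s=t/\sqrt\kappa$. This factor is at most $2$ for $s\ge\tau$ and at least $(\tau-1)/s$ for smaller $s$. For example, take $d=1$, $m=c=n^{1/3}$ and $\kappa\ge n^{2/3}$. Then $K\asymp\sqrt\kappa$, so the network costs only a constant factor when gradients are exact. Yet every protocol needs order $n^{1/3}\sqrt\kappa$ rounds to guarantee the centralized noise level.

## 6 Conclusion

We have characterized the worst-case error of semi-decentralized FL over time-varying directed clusters. The topology enters through the single function $N(s)=c+n/(d+s)$. Single-vector messages on a changing network attain a lower bound that holds for unlimited messages on a known, fixed one, apart from the factor $\iota$.

Removing that factor remains open. Our lower bound also uses high dimension and the full generality of Assumption 3, so better rates may be possible in low dimension or with smooth sample losses.

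## Appendix A: Proofs for Section 4

### A.1 Proof of Lemma 4.1

A client at which a merge occurs has heard or stored every sum involved, so it can add them. Its former bundle has merged, either there or earlier in the scan.

Suppose an open bundle does not merge. Then no merge occurred at its target, and every other bundle considered there had already merged elsewhere. The target is therefore free, and no other bundle claims it in step 4. So holder sets remain disjoint, and every open bundle either merges or gains a holder.

A nonempty set with no outgoing link contains a whole cluster. Thus at most $c$ bundles fail to be open in any round.

Suppose there are $k\ge4c$ bundles. We claim that at most $3k/4$ remain after $\lceil4n/k\rceil\le5n/k$ further rounds. Combining $g\ge2$ of the original bundles lowers the count by at least $g/2$. So if the claim fails, more than $k/2$ of them never merge in this period. More than $k/4$ of these gain a holder in each round. Together they acquire more than $n$ holders, a contradiction.

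Let $k^*=\max\{4c,20n/s\}$, and apply the claim repeatedly while the count is at least $k^*$. The total number of rounds is at most $\frac{5n}{k^*}\sum_{i\ge0}(3/4)^i\le s$. ∎

### A.2 Proof of Lemma 4.2

For one draw $i\sim\pi$, the weight $A_{ij}/\pi_i$ has mean $\sum_iA_{ij}=1$. Its second moment is at most $2\sum_iA_{ij}^2/\pi_i^0$.

- In relaying mode, for $j$ in cluster $\ell$, this equals $2D(r)d_\ell/d_j^+\le2D(r)\le4N(s)$.
- In merging mode, it equals twice the number of bundles, which is at most $80N(s)$ by Lemma 4.1 and $s>d$.

Write $A_{i\cdot}=\sum_jA_{ij}$. By Cauchy–Schwarz and $\pi_i\ge A_{i\cdot}/(2n)$,

$$
\sum_i\frac{\|\sum_jA_{ij}v_j\|^2}{n^2\pi_i}\le\sum_i\frac{A_{i\cdot}\sum_jA_{ij}\|v_j\|^2}{n^2\pi_i}\le\frac2n\sum_j\|v_j\|^2.
$$

Averaging $ms$ independent unbiased draws gives (6). ∎

### A.3 Proof of Proposition 4.3

The parameters satisfy

$$
a\le b\le\tfrac14,\qquad b\le\gamma\le\tfrac32b,\qquad\frac\mu\lambda=8a,\qquad\frac2{ms_k}\le\frac b{32},\qquad\omega(480\tau)\le\tfrac16 .
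$$

Let $l(u)=f(x_k)+\langle\nabla f(x_k),u-x_k\rangle$ and $B(u)=f(u)-l(u)$. Smoothness and convexity of each $f_j$ give the standard inequality

$$
\frac1n\sum_j\|\nabla f_j(u)-\nabla f_j(x_k)\|^2\le2\beta B(u). \tag{7}
$$

**Step 1: descent.** Let $e=g_k-\nabla f(x_k)$, which has mean zero given the past. Since $y_{k+1}=az_{k+1}+b\tilde x_k+(1-a-b)y_k$, smoothness yields

$$
f(y_{k+1})\le a\,l(z_{k+1})+b\,l(\tilde x_k)+(1-a-b)\,l(y_k)+\tfrac{\beta a^2}2\|z_{k+1}-z_k\|^2.
$$

The point $z_{k+1}$ minimizes $\langle g_k,z\rangle+\frac\mu2\|z-x_k\|^2+\frac\lambda2\|z-z_k\|^2$. Compare its value with that at $x^*$, and use $l(x^*)+\frac\mu2\|x^*-x_k\|^2\le f(x^*)$. This gives

$$
l(z_{k+1})\le f(x^*)+\tfrac\lambda2\|z_k-x^*\|^2-\tfrac{\lambda+\mu}2\|z_{k+1}-x^*\|^2-\tfrac\lambda2\|z_{k+1}-z_k\|^2-\langle e,z_{k+1}-x^*\rangle.
$$

Now use $\lambda=2\beta a$, the identity $\mathbb E\langle e,z_k-x^*\rangle=0$, and the bound $-a\langle e,v\rangle-\frac{\beta a^2}2\|v\|^2\le\frac{\|e\|^2}{2\beta}$ with $v=z_{k+1}-z_k$. We obtain

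$$
\mathbb E[F(y_{k+1})+Z_{k+1}]\le\mathbb E\Big[b(F-B)(\tilde x_k)+(1-a-b)(F-B)(y_k)+\frac{Z_k}{1+8a}+\frac{\|e\|^2}{2\beta}\Big]. \tag{8}
$$

**Step 2: control variates.** When $\chi_k=1$,

$$
\tilde h_{j,k+1}-\nabla f_j(y_k)=(1-w_j')\big(\tilde h_{j,k}-\nabla f_j(y_k)\big).
$$

Insert $\nabla f_j(\tilde x_k)$ and $\nabla f_j(x_k)$ in the last factor. Using (7) and $\mathbb E(1-w_j')^2\le\frac16$, we get

$$
\mathbb EH_{k+1}\le\mathbb E\big[(1-\tfrac\gamma2)H_k+\gamma\beta\big(B(\tilde x_k)+B(y_k)\big)\big]. \tag{9}
$$

Let $\vartheta_k=\varrho^2/(Ts_k)$. When $\chi_k=1$, we also have $\zeta_{j,k+1}=(1-w'_j)\zeta_{j,k}+w'_j\xi'_j$, where $\xi_j'$ is a fresh batch error with variance at most $\vartheta_k$. Hence

$$
\mathbb E\|\zeta_{j,k+1}\|^2\le(1-\tfrac{5\gamma}6)\mathbb E\|\zeta_{j,k}\|^2+\tfrac{7\gamma}6\vartheta_k.
$$

Since $\vartheta_{k+1}\ge e^{-a/24}\vartheta_k\ge(1-\gamma/4)\vartheta_k$, induction gives $\mathbb E\|\zeta_{j,k}\|^2\le2\vartheta_k$.

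**Step 3: variance.** Let $\xi_j$ be the batch error at $x_k$. Then $e=e_1-e_2+e_3$, where

$$
e_1=\frac1n\sum_j(w_j-1)(\nabla f_j(x_k)-\tilde h_{j,k}),\quad e_2=\frac1n\sum_j(w_j-1)\zeta_{j,k},\quad e_3=\frac1n\sum_jw_j\xi_j.
$$

By (6) and (7), $\mathbb E\|e_1\|^2\le\frac b{32}\mathbb E[4\beta B(\tilde x_k)+2H_k]$. The term $e_3$ is orthogonal in expectation to the other two, and $\mathbb E\|e_3\|^2\le(1+\omega(s_k))\vartheta_k/n$.

For $e_2$, condition on all the $\chi$ variables and all aggregation weights. These are independent of the oracle randomness, so batch errors of different clients remain orthogonal. Each $\zeta_{j,k}$ is now a fixed linear combination of batch errors of client $j$. The cross terms in $\mathbb E\|e_2\|^2$ therefore vanish. Bounding the diagonal terms by (6), conditionally on the past, gives $\mathbb E\|e_2\|^2\le2\omega(s_k)\vartheta_k/n$.

Combining these bounds with $\|e_1-e_2\|^2\le2\|e_1\|^2+2\|e_2\|^2$ gives

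$$
\frac{\mathbb E\|e\|^2}{2\beta}\le\frac b8\mathbb EB(\tilde x_k)+\frac b4\cdot\frac{\mathbb EH_k}{4\beta}+\frac{\nu(s_k)}{2\beta}. \tag{10}
$$

**Step 4: summation.** Substitute (10) into (8). Add (9) divided by $4\beta$, and add $\mathbb EF(\tilde x_{k+1})=\mathbb E[\gamma F(y_k)+(1-\gamma)F(\tilde x_k)]$. The coefficients on the right are as follows.

| Term | Coefficient |
|---|---|
| $F(y_k)$ and $F(\tilde x_k)$ | $1-a/2$ |
| $Z_k$ | $1/(1+8a)\le1-a/4$ |
| $H_k/(4\beta)$ | $1-\gamma/2+b/4\le1-a/4$ |
| $B(\tilde x_k)$ | $-b+\gamma/4+b/8\le0$ |
| $B(y_k)$ | $-(1-a-b)+\gamma/4\le0$ |

All the listed terms are nonnegative, so the proposition follows. ∎

### A.4 Proof of Theorem 4.4

Since $\gamma\tau\le\frac38K/\sqrt\kappa$, the left side of (5) has expectation at most

$$
6\sum_ks_k\le6\big(Is_{\min}+97\sqrt\kappa\,\bar s\big)\le t/2.
$$

So (5) holds with probability at least $1/2$, and conditioning on it at most doubles the expected error. It suffices to analyze the run without redrawing.

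Smoothness gives $H_0\le2\beta\Delta$. Together with $a\lambda=\mu/8$ and strong convexity, this gives $\Phi_0\le3\Delta$. Also $\Phi_I\ge\frac\mu{16}\|z_I-x^*\|^2$.

The function $N(s)$ is nonincreasing and $sN(s)$ is nondecreasing. Hence $\nu(s)$ is nonincreasing and $s^3\nu(s)$ is nondecreasing. It follows that $\nu(s_k)\le e^{a(I-1-k)/8}\nu(\bar s)$. Proposition 4.3 now yields

$$
\mathbb E\Phi_I\le3\Delta e^{-aI/4}+\frac{\nu(\bar s)}{2\beta}\sum_{i\ge0}e^{-ai/8}\le3\Delta e^{-aI/4}+\frac{9\nu(\bar s)}{2a\beta}.
$$

Finally, $aI/4\ge t/(10^5K)-1$, $\nu(\bar s)\lesssim\nu(t/\sqrt\kappa)$, and $a\beta\mu=\mu^2\sqrt\kappa/4$. The theorem follows from (4). ∎

### A.5 Proof of Corollary 4.5

Fix a round and a cluster. Let $J=\mathbf 1\mathbf 1^\top/n_\ell$ and $E=A_\ell-J$. Column-stochasticity gives $A_\ell^\top A_\ell=E^\top E+J$. Let $j$ have minimum out-degree, and let $\Pi$ project onto the span of $\mathbf 1$ and the basis vector $\mathbf e_j$. Since $\Pi$ has rank at most two,

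$$
\sigma_1^2+\sigma_2^2\ge\operatorname{tr}(\Pi A_\ell^\top A_\ell)\ge\|E\mathbf e_j\|^2+1=\frac1{d_\ell}-\frac1{n_\ell}+1.
$$

Thus $\phi(r)\ge(\frac1{m(r)}-\frac1n)(D(r)-c)$. Because $m'(r)\ge\max\{m(r),c\}$ and $D(r)\le n$, we get $D(r)/m'(r)\le\phi_{\max}+2$.

Implement $\mathrm{Agg}(s)$ by relaying with $m'(r)$ draws in round $r$ and averaging the $s$ per-round estimates. Section A.2 then gives (6) with $m$ replaced by $c$ and $N$ replaced by the constant $c(\phi_{\max}+2)$. Sections A.3 and A.4 use the network only through (6), the duration of $\mathrm{Agg}$, and the two monotonicity properties of $N$. This proves the stated bound.

For the comparison, note that $K_\phi\lesssim\tau_\phi\sqrt\kappa$, $\tau_\phi\kappa^2\lesssim t_1$, and $\Delta\le\frac\beta2\|x^{(0)}-x^*\|^2+\frac{\delta^2}{2\beta}$. Using $e^{-u}\le\min\{u^{-1},u^{-2}\}$, the bound for $t\ge t_1$ is at most a constant times

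$$
\Big(\frac{t_1}t\Big)^2\|x^{(0)}-x^*\|^2+\frac{\tau_\phi\delta^2}{\mu^2t}+\frac{\varrho^2}{\mu^2nTt}.
$$

Each term is at most a constant times (1). ∎

## Appendix B: Proof of Theorem 5.2

Take $x^{(0)}=0$. Call the first $\lfloor c/2\rfloor$ clusters *side 0* and the rest *side 1*. The smaller side has $n_0\in[n/6,n/2]$ clients. The sides can communicate only through the PS.

### B.1 A family of instances

Fix integers $g,Q\ge1$ with $gQ\le n_0$. On each side, form $Q$ disjoint groups of $g$ consecutive clients. Define $q\in(0,1)$ and $M_0>0$ by

$$
\frac{(1-q)^2}q=\frac{16n}{\kappa g}=:X,\qquad M_0^2=\frac{\Delta(1-q)}{4Q\mu q}.
$$

Since $X=4\sinh^2(\frac12\ln\frac1q)$ and $1/q\le2+X$, we have

$$
\ln(1/q)\le\min\{\sqrt X,\ \ln(2+X)\}. \tag{11}
$$

Fix an amplitude $0<M\le M_0$ and a probability $\eta\in(0,1]$, with $\eta=1$ unless $Q=1$. We will choose, in this order, a large $L>t$, a small $\varepsilon>0$, a large $R$, and a large $p$. None of these choices depends on the protocol.

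**Losses.** Put $\theta_1=1-q$ and $\theta_k=1$ for $k\ge2$. Let $\psi_k(0)=0$, and let $\psi_k'$ be the convolution of

$$
v\mapsto\operatorname{sign}(v)\min\{\theta_k(|v|-2\varepsilon)_+,\ M(1-q)\}
$$

with a smooth even probability density supported on $[-\varepsilon,\varepsilon]$. Then $\psi_k$ is nonnegative and vanishes on $[-\varepsilon,\varepsilon]$. It satisfies $0\le\psi_k''\le1$ and $|\psi_k'|\le M(1-q)$. Moreover, $|\psi'_k(v)-\theta_kv|\le3\varepsilon$ whenever $0\le\theta_kv\le M(1-q)$.

Reserve $QL$ disjoint sets of $\lfloor p/(QL)\rfloor$ coordinates. For $(i,k)\in[Q]\times[L]$, let $u_{i,k}$ be an independent, uniformly random standard basis vector from the corresponding set. Put

$$
S(x)=\frac x{\sqrt{1+\|x\|^2/R^2}},\qquad Y_{i,k}(x)=\langle u_{i,k},S(x)\rangle,\qquad Y_{i,0}\equiv M(1+q).
$$

*Link $k$ of chain $i$* is the function $\frac\beta8\psi_k(Y_{i,k-1}-Y_{i,k})$. It is owned by every client in group $i$ of side $k\bmod2$. Let $f_j(x)$ be $\mu\|x\|^2$ plus the sum of the links owned by $j$.

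One client's links involve disjoint pairs of the variables $Y$. As a function of $Y$, their sum is therefore convex and $\beta/4$-smooth, with gradient norm at most $\beta M\sqrt L$. The map $S$ is $1$-Lipschitz, and its second derivative has norm at most $C/R$. For large $R$, the chain rule places the eigenvalues of $\nabla^2f_j$ in $[\mu,3\mu+\beta/4]\subseteq[\mu,\beta]$.

Since $f_j\ge0$, the initial gap is at most

$$
f(0)\le Q\,\frac{\beta g}{8n}\cdot2M^2(1-q)=\frac{4Q\mu qM^2}{1-q}\le\Delta.
$$

**Minimizer.** Let $x^\circ=\sum_{i,k}Mq^ku_{i,k}$. In the limit $R\to\infty$, $\varepsilon\to0$, the derivative $\psi_k'$ in link $k$ at $x^\circ$ equals $Mq^{k-1}(1-q)$. For $k<L$, the derivative of $f$ along $u_{i,k}$ thus tends to

$$
2\mu Mq^k-\frac{\beta g}{8n}Mq^{k-1}(1-q)^2=0.
$$

For $k=L$ the limit is at most $\beta Mq^L$ in absolute value. In directions orthogonal to all the $u_{i,k}$ the derivative is zero. By strong convexity, our choices can make $\|S(x^*)-x^\circ\|$ arbitrarily small, uniformly in $p$ and in the $u_{i,k}$.

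**Oracle.** Each call tosses an independent Bernoulli$(\eta)$ coin for every link. It returns $\nabla f_j(x)$ with one change. If $|Y_{i,k'}(x)|\le\varepsilon/2$ for all $k'\ge k$, the gradient of link $(i,k)$ is multiplied by its coin divided by $\eta$.

This oracle is unbiased, and it is exact when $\eta=1$. When $Q=1$, only the first of the masked links can have a nonzero gradient. The variance is then at most

$$
\frac{\beta^2M^2(1-q)^2}{32\eta}. \tag{12}
$$

### B.2 Reduction to counting links

We couple the real run with an *ideal run* that uses the same randomness. In the ideal run, every party has a *level* in each chain, initially $0$, and three rules apply.

- Every message, even an empty one, raises the receiver's levels to at least the sender's.
- Suppose the PS starts a round at level $k-1$ in chain $i$. An owner of link $(i,k)$ rises to level $k$ if one of its calls in that round has $(i,k)$-coin equal to $1$.
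- After this update, the oracle answers with the links above the client's level omitted and the corresponding $u_{i,k}$ replaced by zero.

If the PS starts a round at level $k-1$, then after its broadcast all clients have level $k-1$ or $k$, the latter only on side $k\bmod2$. In particular, the PS gains at most one level per chain per round. Let $t_{i,k}$ be the round in which it reaches level $k$, with $t_{i,0}=0$. Let $\Lambda_i\le t$ be its final level.

The *$(i,k)$-blocked run* is the ideal run with all $(i,k)$-coins set to zero. It uses neither $u_{i,k}$ nor the true values of these coins.

**Fact B.1.** *While a party's level in chain $i$ is below $k$ in the ideal run, its view and all its levels agree with those in the $(i,k)$-blocked run.*

*Proof.* Use induction over the steps of the protocol. Such a party has heard only from parties that were below level $k$ when they sent. These include the PS, whose state at the start of a round determines the selection and which coins can raise levels. The party's own oracle answers omit link $(i,k)$ and all later links of that chain. ∎

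**Lemma B.2.** *For suitable $L,\varepsilon,R$ and all large $p$, every protocol satisfies*

$$
\mathbb E\|\hat x-x^*\|^2\ge\frac{M^2}{2(1-q^2)}\,\mathbb E\sum_{i=1}^Qq^{2\Lambda_i+2}, \tag{13}
$$

*where the expectation includes the choice of the $u_{i,k}$.*

*Proof.* Call the ideal run *good* if every query $x$ satisfies $|Y_{i,k}(x)|\le\varepsilon/2$ for all $k$ above the client's level in chain $i$ before the call, and the output does the same for all $k>\Lambda_i$.

By Fact B.1, a point violating this condition for $(i,k)$ equals its counterpart in the $(i,k)$-blocked run, which is independent of $u_{i,k}$. At most $4R^2/\varepsilon^2$ coordinates of $S(x)$ exceed $\varepsilon/2$ in absolute value. The run therefore fails to be good with probability at most

$$
\frac{4(nTt+1)QLR^2}{\varepsilon^2\lfloor p/(QL)\rfloor},
$$

which tends to zero as $p\to\infty$.

On a good run, the ideal and real answers coincide. To see this, consider a client at level $k-1$ in chain $i$ before a call.

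- Links beyond $k$ have zero gradient.
- Links up to $k-1$ have the same gradients and masking tests under both oracles.
- If the client owns link $k$, then the PS is also at level $k-1$. The link is masked. It contributes zero under both oracles if its coin is $0$. If the coin is $1$, the client's level rises and both oracles include the link with the same multiplier.

By induction, the two runs have the same output on the good event.

On that event, $\|\hat x-x^*\|\ge\|S(\hat x)-S(x^*)\|$, and the coordinates of $S(\hat x)$ beyond the levels $\Lambda_i$ are at most $\varepsilon/2$ in absolute value. The squared error is thus at least $\sum_i\sum_{k>\Lambda_i}M^2q^{2k}$, minus a quantity that can be made arbitrarily small. This sum lies between two fixed positive numbers because $0\le\Lambda_i\le t$. The factor $1/2$ in (13) absorbs both the approximation error and the bad event. ∎

Given $s\in\mathbb N$, call link $(i,k)$ *quick* if $k\le\Lambda_i$ and $t_{i,k}-t_{i,k-1}\le s$. Among the first $\Lambda_i$ links, fewer than $t/s$ are not quick. Tracing level $k$ back from the PS to a coin that created it gives the following.

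**Fact B.3.** *If $(i,k)$ is quick, then for some client $j$ selected in round $t_{i,k}$, an owner of the link in $\mathcal B_j(s)$ tossed a successful $(i,k)$-coin during rounds $t_{i,k-1}+1,\dots,t_{i,k}$.*

### B.3 The exponential term

Take $\eta=1$ and $M=M_0$. By (13) and Jensen's inequality, the error is at least $\frac\Delta{16\mu}\mathbb Eq^{2\bar\Lambda+1}$, where $\bar\Lambda=\frac1Q\sum_i\Lambda_i$.

**One chain.** Let $Q=1$ and $g=n_0$, so that $X\le96/\kappa$. Since $\bar\Lambda\le t$, (11) gives

$$
\mathbb E\|\hat x-x^*\|^2\gtrsim\frac\Delta\mu e^{-Ct/\sqrt\kappa}. \tag{14}
$$

**Many chains.** Suppose $\tau\ge2$. Minimality of $\tau$ and $N(\tau)\ge N(\tau-1)/2$ give $m\tau/4\le N(\tau)\le m\tau$. Choose

$$
g=\min\{n_0,\lceil10n/N(\tau)\rceil\},\qquad Q=\lfloor n_0/g\rfloor.
$$

Then $X\le96m\tau/\kappa$ and $Q\ge n/(12g)\ge N(\tau)/144\ge m\tau/576$.

Take $s=\tau$. By Proposition 5.1, each $\mathcal B_j(\tau)$ meets at most four groups. By Fact B.3, each uplink therefore accounts for at most four quick links. Hence $\bar\Lambda\le4mt/Q+t/\tau\le Ct/\tau$, and (11) gives

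$$
\mathbb E\|\hat x-x^*\|^2\gtrsim\frac\Delta\mu\exp\Big(-C\Big(1+\frac t\tau\Big)\min\Big\{\sqrt{\frac{m\tau}\kappa},\ \ln\Big(2+\frac{m\tau}\kappa\Big)\Big\}\Big). \tag{15}
$$

The exponential term of the theorem now follows in three cases.

- If $\kappa\ge m\tau$, then $K\le3\max\{\sqrt\kappa,\sqrt{\kappa\tau/m}\}$. Use (14) when $\tau\le m$ and (15) otherwise.
- If $\tau^2\le\kappa<m\tau$, then $K\le3\sqrt\kappa$, and (14) suffices.
- If $\kappa<\min\{\tau^2,m\tau\}$, then $K\le3\tau$. Bound (14) loses a factor $\tau/\sqrt\kappa$ in the exponent, and (15) loses a factor $\ln(em\tau/\kappa)$. Take the better of the two.

### B.4 The noise terms

For $t<\sqrt\kappa$, (14) already gives error of order $\Delta/\mu$. Assume from now on that $t\ge\sqrt\kappa$ and $\varrho>0$.

**The network term.** Take $Q=1$, $g=n_0$, and

$$
s=\Big\lceil\frac t{\sqrt\kappa}\Big\rceil,\qquad\eta=\frac{N(s)}{40\,mnTs^2},\qquad M^2=\min\Big\{M_0^2,\frac{\eta\varrho^2}{3\beta\mu}\Big\}.
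$$

Since $(1-q)^2\le96/\kappa$, the variance (12) is at most $\varrho^2$.

Fix $k$. In the $(1,k)$-blocked run, consider the $s$ rounds after the PS reaches level $k-1$, truncated at round $t$. Let $W$ index the $(1,k)$-coins tossed in those rounds by clients in $\bigcup_j\mathcal B_j(s)$, where $j$ ranges over the clients selected in those rounds. If level $k-1$ is never reached, let $W$ be empty. Proposition 5.1 gives

$$
|W|\le ms\cdot\frac{10n}{N(s)}\cdot sT=\frac1{4\eta}.
$$

The set $W$ is independent of the true values of the $(1,k)$-coins.

Suppose link $k$ is quick. By Fact B.1, the PS behaves identically in the ideal and blocked runs through its selection in round $t_{1,k}$. By Fact B.3, some coin indexed by $W$ is then successful. So link $k$ is quick with probability at most $1/4$.

Put $k_0=2\lceil t/s\rceil\le2\sqrt\kappa+2$. If $\Lambda_1\ge k_0$, then at least half of the first $k_0$ links are quick. By Markov's inequality this has probability at most $1/2$. By (11), $q^{2k_0}\gtrsim1$. Using (13) and $s\le2t/\sqrt\kappa$, we conclude that

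$$
\mathbb E\|\hat x-x^*\|^2\gtrsim\frac{M^2}{1-q}\gtrsim\min\Big\{\frac\Delta\mu,\frac{\eta\varrho^2}{\mu^2\sqrt\kappa}\Big\}\gtrsim\min\Big\{\frac\Delta\mu,\ \frac{\varrho^2}{\mu^2nTt}\cdot\frac{N(t/\sqrt\kappa)}{mt/\sqrt\kappa}\Big\}. \tag{16}
$$

**The centralized term.** This is the classical two-point argument. Give all clients the loss $\frac\mu2\|x\mp M\mathbf e_1\|^2$, with a common sign and with $\mathcal N(0,\varrho^2)$ gradient noise along $\mathbf e_1$. Take

$$
M^2=\min\Big\{\frac\Delta\mu,\frac{\varrho^2}{4\mu^2nTt}\Big\}.
$$

The transcripts under the two signs have Kullback–Leibler divergence at most $2nTt\mu^2M^2/\varrho^2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. For one of the signs, the error is therefore at least $M^2/4$.

By (4), the larger of this bound and (16) is at least a constant times $\min\{\Delta/\mu,V(t)\}$. Each bound proved on average over the $u_{i,k}$ holds for at least one fixed choice of them. Taking the hardest of the instances in Sections B.3 and B.4 proves the theorem. ∎
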